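# The Price of a Shared Representation in Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-specific representation learning (LSRL) rests on the premise that one representation for all labels is suboptimal. We prove this premise in the many-label regime, for networks with an arbitrary learned backbone. Let $c$ labels be drawn independently from any finite pool over a finite input space, and let a linear output layer be a local minimizer of an objective with weight decay on $n$ examples. Suppose that the loss is convex and Lipschitz and that the scores have bounded second moment. Once $c/\log c\gg n$, the network is matched up to a small error by a kernel machine that uses $O(n)$ examples and whose kernel is fixed before the labels are drawn. For the 0/1 Hamming loss, with no bound on the scores, a fixed representation of dimension $n+2$ is nearly as good once $c/\log^2c\gg n^3$. If the regularized layer is the first of $L$ layers of a ReLU network with at most $U$ units per layer, then learning $c$ independent input bits as labels takes $\Omega(c/(L\log U))$ examples. Label-specific feature selection takes $O(\log c)$. We also show where three typical LSRL methods stand on this problem.

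## 1 Introduction

In multi-label learning, an instance carries $c$ labels at once. The usual model computes one representation of the instance and reads every label from it. Label-specific representation learning (LSRL) gives each label a representation of its own, built from prototypes [Zhang and Wu, 2015], selected features [Huang et al., 2016] or gated hidden units [Hang and Zhang, 2022]. The common motivation is that a single representation cannot be tailored to every label.

Zhang and Zhang [2024] began the generalization analysis of LSRL by studying the gap between empirical and expected risk. Such an analysis cannot by itself justify the motivation. Shared models form a subclass of label-specific models, so every uniform bound on the gap for LSRL holds for them too. Expressiveness cannot justify it either, since a wide shared network can concatenate all the label-specific features.

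What is needed is a lower bound on the number of examples required by shared models, with two properties. First, it must allow the shared representation to be *learned*, from the very labels on which it is evaluated. Classical lower bounds for kernel methods fix the representation in advance. Second, it must not depend on the architecture or size of the backbone, or a larger backbone would escape it.

We prove bounds with both properties. The idea is to treat the labels as the sample. Training on $n$ examples leaves a dense layer with only about $n$ effective dimensions, and so few dimensions cannot be fitted to many more than $n$ labels individually. Our main contributions are as follows.

- We prove a label-sampling inequality. For independently drawn labels, convex Lipschitz losses and scores of bounded second moment, it shows that a shared network with a linear head, trained as in Assumption 1, is no better than a fixed kernel once $c/\log c\gg n$. For $c\ll n$, sharing can be made nearly free.
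- For the 0/1 loss, we prove uniform convergence over labels for *all* representations of a given dimension. The bound has no term for the complexity of the backbone.
- We prove an entropy bound for deep ReLU heads and apply it to typical LSRL methods. On one problem, with the same loss and weight decay, a label-specific gate needs $O(\log c)$ examples when applied to the input and $\tilde\Omega(c)$ when applied after a dense layer.

## 2 Related Work

### 2.1 Label-Specific and Shared Representations

LIFT [Zhang and Wu, 2015] represents an instance by its distances to cluster centers computed for each label. LLSF [Huang et al., 2016] fits a Lasso for each label. CLIF [Hang and Zhang, 2022] multiplies a shared hidden layer by a label-specific gate. These are the three methods analyzed by Zhang and Zhang [2024].

The theory of shared representations has mostly concerned their benefits. In the bounds of Baxter [2000], Maurer et al. [2016] and Aliakbarpour et al. [2024], the number of tasks depends on the complexity of a class of representations. For linear representations, trace-norm regularization amounts to learning a shared kernel [Argyriou et al., 2008], and dimension-free bounds are known [Maurer, 2009, Maurer and Pontil, 2013]. We use this correspondence to obtain lower bounds for unrestricted backbones. Hu et al. [2026] relate the bit length of a representation that serves many tasks to the dual VC dimension. In our entropy bound, the limit on the number of bits comes from the size of the training set.

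### 2.2 Lower Bounds for Kernel Methods and Gradient Descent

The closest earlier work is that of Warmuth and Vishwanathan [2005]. They observed that the predictions of a kernel method on many targets form a matrix of rank at most $n$, and deduced a lower bound for the squared loss. Their rank argument is our starting point. Related dimension and counting arguments appear in Ben-David et al. [2002], Dereziński and Warmuth [2014] and Kamath et al. [2020]. That regularization limits the rank of a layer is also known [Argyriou et al., 2009, Galanti et al., 2022]. Theorems 1 and 2 go beyond particular hard families: they compare learned and fixed representations for every pool of labels, even when the $c$ labels are a negligible part of the pool.

Dereziński and Warmuth [2014] conjectured that their hardness results extend to networks trained with weight decay. Rotation invariance gives lower bounds when a dense layer acts on the raw input [Ng, 2004, Warmuth et al., 2021]. Theorem 3 allows an arbitrary embedding in front of that layer, for i.i.d. instances and ReLU networks, at the cost of a factor $L\log U$.

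## 3 Preliminaries

The input space $\mathcal X$ is finite and carries a distribution $P$ of full support. No bound depends on $|\mathcal X|$. The dataset $D$ consists of $n\ge1$ i.i.d. examples $(x_i,y_i)$ with $y_i\in\{-1,+1\}^c$ and $c\ge2$. A predictor is a map $f=(f_1,\dots,f_c):\mathcal X\to\mathbb R^c$. Logarithms are natural, and $C$ denotes an absolute constant.

### 3.1 Shared and Label-Specific Representations

An LSRL predictor has the form $f_j(x)=\langle w_j,\phi_j(x)\rangle$. A *shared network* has the form

$$f(x)=g(W\phi(x)).\tag{1}$$

The backbone $\phi$ is any map into a Euclidean space, with any parameters. The dense matrix $W$ is used nowhere else in the network. The head $g$ contains all later computation, including biases.

The head is *linear* if $g(z)=z+b$. It is a *ReLU head with $L$ layers and $U$ units* if the map from $\phi(x)$ to the scores is a feed-forward ReLU network with $L$ affine layers, each of at most $U$ units. Here $W$ counts as the first layer, so a linear head has $L=1$. Separate networks for the $c$ labels are included, by stacking their first layers in $W$.

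### 3.2 Related Evaluation Metrics

Let $\ell:\mathbb R\to[0,\infty)$ be convex and 1-Lipschitz, such as the hinge or logistic loss. The surrogate and 0/1 Hamming risks are

$$R(f)=\frac1c\sum_{j=1}^c\mathbb E\,\ell(y_jf_j(x)),\qquad R_{0/1}(f)=\frac1c\sum_{j=1}^c\Pr[y_jf_j(x)\le0].$$

The loss used in training may differ from both.

### 3.3 Related Complexity Measures

Identify $f$ with the matrix whose $(j,x)$ entry is $f_j(x)\sqrt{P(x)/c}$. Its Frobenius norm $\|f\|_2$ is the root mean square score. Its trace norm satisfies

$$\|f\|_*\le\sqrt{\operatorname{rank}f}\;\|f\|_2.\tag{2}$$

If $f_j(x)=\langle w_j,\phi(x)\rangle$ with $\|w_j\|\le\Lambda$ and $\|\phi(x)\|\le A$, the matrix is a product of factors with Frobenius norms at most $\Lambda$ and $A$. Hence

$$\|f\|_*\le\Lambda A.\tag{3}$$

## 4 General Bounds for Shared Representations

We first state the assumptions. We then derive the label-sampling inequality and the bounds for linear heads, and finally treat deep heads. Full proofs are in the appendix.

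**Assumption 1.** The network (1) is trained on $D$ in one of the following ways.

- **(a)** With the other parameters held fixed, $W$ is a local minimizer of $J(f(x_1),\dots,f(x_n))+\lambda\Omega(W)$. Here $J$ is any real function, which may depend on $D$, and $\lambda>0$. The penalty is weight decay, $\Omega(W)=\|W\|_F^2$, or shared feature selection, $\Omega(W)=\sum_k\|We_k\|_2$.
- **(b)** The backbone is computed from $D$ in any way and then frozen. Then $W$ and $g$ are trained by gradient descent on any loss of the training scores.
- **(c)** The head is the identity, and $W$ and $\phi$ are trained jointly by gradient descent on the squared loss.

In (b) and (c), $W$ starts at zero or with i.i.d. centered Gaussian entries independent of everything else. The number of steps is arbitrary but fixed. Minibatches, momentum, weight decay and iterate averaging are allowed but not required.

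**Assumption 2.** There is a distribution $\pi$ of full support on a finite pool $\mathcal H$. Each $h\in\mathcal H$ specifies the law of a binary label given $x$. The $c$ labels follow i.i.d. draws $h_1,\dots,h_c$ from $\pi$. Their values may be dependent given $x$.

Under Assumption 2, expectations include the draw of the labels. The pool can be any finite concept class, with or without noise. Assumption 1 enters only through the following fact.

**Proposition 1.** Under Assumption 1, there is a random predictor $f'(x)=g(z(x))$ with two properties. All vectors $z(x)$ lie in one subspace of dimension at most $n+1$. For every $x$, the vectors $f'(x)$ and $f(x)$ have the same law given $D$.

Thus $f$ and $f'$ have the same expected risks and the same value of $\mathbb E\|\cdot\|_2^2$. For a linear head, $\operatorname{rank}f'\le n+2$.

For $G:\mathcal H\times\mathcal X\to\mathbb R$, let $\|G\|_*$ be the trace norm of the matrix with entries $G(h,x)\sqrt{\pi(h)P(x)}$. For $\tau>0$, define

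$$V(\tau)=\min_G\Big\{\mathbb E_{h,x,y}\,\ell(yG(h,x))+\tau\|G\|_*\Big\}.$$

This quantity refers to the whole pool and does not depend on which labels are drawn.

**Lemma 1 (Label-sampling inequality).** Let Assumption 2 hold. Let $f$ be a random predictor that depends on $h_1,\dots,h_c$ in any way. Then, for every $\tau>0$,

$$\mathbb ER(f)\ge V(\tau)-\left(\tau+\sqrt{\frac{8\log(2c)}c}\right)\big(\mathbb E\|f\|_*^2\big)^{1/2}.$$

*Proof Sketch.* At the minimizer of $V(\tau)$, the loss has a subgradient of operator norm at most $\tau$. Its rows are attached to the labels of the pool before any are drawn, so the drawn rows are independent and also have small operator norm. By convexity, they certify a lower bound on the risk of every predictor at once.

A *fixed kernel machine* chooses a feature map $\psi$ knowing $P$ and $\pi$, but neither the drawn labels nor the data. It then trains each label separately by averaged stochastic gradient descent on the scores $\langle w,\psi(x)\rangle$. Let $K_m$ be the infimum of the expected risk $R$ over such machines with $m$ examples.

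**Theorem 1.** Let Assumptions 1 and 2 hold, let the head be linear, and let $\mathbb E\|f\|_2^2\le B^2$. Then, for every $m\ge1$,

$$\mathbb ER(f)\ge K_m-B\sqrt{n+2}\left(\frac1{\sqrt m}+\sqrt{\frac{8\log(2c)}c}\right).$$

Suppose instead that Assumption 2 holds and $f_j(x)=\langle w_j,\phi(x)\rangle$ with $\|w_j\|\le\Lambda$ and $\|\phi(x)\|\le A$. Then the inequality holds with $\Lambda A$ in place of $B\sqrt{n+2}$, for every $n$ and every training algorithm.

*Proof Sketch.* The singular value decomposition of the minimizer of $V(m^{-1/2})$ gives a feature map showing that $K_m\le V(m^{-1/2})$. Combine this with Lemma 1 and Proposition 1.

**Remark 1.** To beat the best fixed kernel machine with $m$ examples by $\varepsilon$, the network in Theorem 1 needs

$$n+2\ge\frac{\varepsilon^2}{4B^2}\min\left\{m,\ \frac{c}{8\log(2c)}\right\}.$$

So a lower bound for kernel machines on a pool, under the loss $\ell$, transfers to learned shared representations, up to the cap $c/\log c$. A method that trains each label separately has the same expected risk for every $c$, and keeps whatever advantage it has over kernels.

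Both terms in the minimum are needed. A kernel machine is itself a shared network. For the second term, take label-specific predictors bounded by $B$ and use their concatenation as a frozen backbone. A linear head trained on $B^2c/\varepsilon^2$ further examples loses at most $\varepsilon$. The sampling term in Lemma 1 is also optimal up to its logarithm. Appendix A.3.3 proves the last two claims.

The 0/1 loss is not convex and ignores the size of the scores, so it needs another argument. For $\psi:\mathcal X\to\mathbb R^r$, let

$$e(\psi,h)=\min_{w\in\mathbb R^r}\Pr[y\langle w,\psi(x)\rangle\le0],$$

where $y$ follows $h$.

**Theorem 2.** Let Assumption 2 hold. For every $r\ge1$,

$$\mathbb E\sup_{\psi:\mathcal X\to\mathbb R^r}\left|\frac1c\sum_{j=1}^ce(\psi,h_j)-\mathbb E_{h\sim\pi}e(\psi,h)\right|\le C\left(\frac{r^3\log^2c}{c}\right)^{1/4}.$$

Consequently, if Assumption 1 also holds and the head is linear,

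$$\mathbb ER_{0/1}(f)\ge\min_{\psi:\mathcal X\to\mathbb R^{n+2}}\mathbb E_{h\sim\pi}e(\psi,h)-C\left(\frac{(n+2)^3\log^2c}{c}\right)^{1/4}.$$

*Proof Sketch.* Estimate $e(\psi,h)$ on a small auxiliary sample of instances. The estimate depends on $\psi$ only through the signs of certain determinants. The number of possible sign patterns does not depend on how $\psi$ is computed, and a union bound finishes the proof.

**Remark 2.** The supremum runs over all maps into $\mathbb R^r$. Once $c/\log^2c\gg r^3$, no $r$-dimensional representation is appreciably better for the labels it was built for than for new labels from the pool. This holds even if its builder knew the $c$ label distributions exactly.

We now allow deep heads and drop Assumption 2. Let $H(y)$ be the entropy of the label vector and $H_b$ the binary entropy function. The *coordinate problem* has $x$ uniform on $\{-1,+1\}^c$ and $y_j=x_j$. It is the simplest case of the premise of LSRL, since each label has one feature of its own.

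**Theorem 3.** Let Assumption 1 hold for a ReLU head with $L$ layers and $U\ge n+1$ units. For any distribution of $(x,y)$, if $\varepsilon=\mathbb ER_{0/1}(f)\le1/2$, then

$$(n+1)L\log\frac{eU}{n+1}\ge H(y)-cH_b(\varepsilon).$$

In particular, on the coordinate problem,

$$\mathbb ER_{0/1}(f)\ge\frac12-\sqrt{\frac{(n+1)L\log(eU/(n+1))}{2c}}.$$

*Proof Sketch.* By Proposition 1, the head receives only $n+1$ real numbers about a test instance. Counting activation patterns limits the number of label vectors that it can output.

**Remark 3.** For a linear head, any fixed advantage over guessing requires $n=\Omega(c)$, whatever the backbone. One gradient step on the raw input already has risk $1/2-\Omega(\sqrt{n/c})$ for $2\le n\le c$ (Appendix A.3.5). Learning the backbone can therefore improve this advantage by at most a logarithmic factor.

Theorem 3 also has a single-label consequence. Fix any embedding of the cube, and train a ReLU network of depth $L$ and width $q$ on it as in Assumption 1(b). Stacking $c$ independent copies shows that some coordinate needs $n+1=\Omega(c/(L\log(cq)))$ for expected error $1/3$.

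## 5 Bounds for Typical LSRL Methods

We now examine the three methods of Section 2.1. All are label-specific, but they differ exponentially on the coordinate problem.

### 5.1 Bounds for the k-Means Clustering-Based Method

With a linear classifier, LIFT computes

$$f_j(x)=b_j+\sum_{k=1}^Kw_{jk}\|x-p_{jk}\|.\tag{4}$$

Each prototype $p_{jk}$ is a cluster mean, so it lies in the span of the training inputs.

**Theorem 4.** Suppose that a learner outputs a predictor (4) whose prototypes lie in the span of $x_1,\dots,x_n$. On the coordinate problem,

$$\mathbb ER_{0/1}(f)\ge\frac12-\sqrt{\frac{(n+2)\log(2^{K+2}c)}{2c}}.$$

**Remark 4.** A fixed advantage requires $n+2=\Omega(c/(K+\log c))$, however the clusters and weights are chosen. The prototypes differ between labels, but all of them see the test instance through the same $n+1$ numbers.

### 5.2 Bounds for the Lasso-Based Method

In the formulation of Zhang and Zhang [2024], LLSF minimizes the empirical squared loss of $f_j(x)=\langle w_j,x\rangle$ subject to $\|w_j\|_1\le\Lambda$ and a sharing constraint. The following recovery fact is elementary.

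**Proposition 2.** On the coordinate problem, the following holds with probability at least $1-c^22^{-n}$. For every $j$, the basis vector $e_j$ is the unique minimizer of the empirical squared loss over $\|w_j\|_1\le1$.

**Remark 5.** These orthogonal weights also satisfy the sharing constraint. Thus $\log_2(c^2/\delta)$ examples give zero risk with probability $1-\delta$. Selecting features jointly for all labels, with the second penalty in Assumption 1(a), requires $\Omega(c)$ examples by Theorem 3.

### 5.3 Bounds for DNN-Based Methods

Let $\sigma$ be the ReLU function. Before its final sigmoid, CLIF computes

$$f_j(x)=\big\langle w_j,\ \sigma\big(W'[\gamma_j\odot\sigma(Wx)]\big)\big\rangle.\tag{5}$$

The gate $\gamma_j$ comes from a network on the label graph and does not depend on $x$. We compare (5) with the model that gates the input directly:

$$f_j(x)=\langle a_j,\gamma_j\odot x\rangle.\tag{6}$$

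Weight decay on (6) is known to act as a Lasso penalty [Hoff, 2017].

**Theorem 5.** Consider the coordinate problem.

1. If the hidden widths in (5) are at most $q$ and $W$ is trained as in Assumption 1(a) or (b), then
$$\mathbb ER_{0/1}(f)\ge\frac12-\sqrt{\frac{3(n+1)\log(ecq)}{2c}}.$$
2. Train (6) for each label on the average hinge loss plus $\frac\lambda2(\|a_j\|^2+\|\gamma_j\|^2)$, where $0<\lambda<1$. With probability at least $1-c^22^{-n}$, for every $j$, every local minimizer satisfies $f_j(x)=x_j$.

Dense label-specific layers can still give an exponential gain when the label vector has low entropy. In the *parity problem*, $x$ is uniform on $\{-1,+1\}^k$, and the labels are the $c=2^k$ products $\prod_{i\in S}x_i$. The upper bound below uses the known fact that parities have small network norm [Ardeshir et al., 2023].

**Proposition 3.** Consider the parity problem with the hinge loss.

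1. Under Assumption 1, a network with a linear head and $\mathbb E\|f\|_2^2\le B^2$ has $\mathbb ER(f)\ge1-B\sqrt{(n+2)/c}$.
2. Give each label its own network $\sum_{l=1}^qa_l\sigma(\langle v_l,(x,\sqrt k)\rangle)$ with $q\ge k+1$. Take a global minimizer of the average hinge loss plus $\frac\lambda2\sum_l(a_l^2+\|v_l\|^2)$, where $0<\lambda\le n^{-1/2}$. Then $\mathbb ER(f)\le27k^2/\sqrt n$.

**Remark 6.** These results give two exponential separations. On the parity problem, dense label-specific networks beat shared networks with linear heads and bounded scores. On the coordinate problem, label-specific feature selection beats dense label-specific networks of bounded depth and polynomial width.

## 6 Discussion

The bounds of Zhang and Zhang [2024] are expressed through the norm product $\Lambda A$. The second part of Theorem 1 shows what sharing does to this product. To beat fixed kernels with $c$ examples by a constant, a shared model needs $\Lambda A=\tilde\Omega(\sqrt c)$. A label-specific model can represent any $c$ deterministic labels with $\Lambda=A=1$. An equal norm budget therefore buys very different accuracy in the two classes.

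The results have limits. The sample-size bounds matter when the number of labels, or their entropy, exceeds the number of examples. They concern additive error in a risk averaged over labels, so they say little about very sparse labels. Assumption 1 does not cover dropout or unconverged runs of coordinatewise adaptive optimizers, and augmented examples must be counted in $n$. Convolution and attention may occur in the backbone, but $W$ must be applied once per instance. We do not know whether the exponent 3 in Theorem 2 is optimal, or whether trained networks can exploit the factor $L$ in Theorem 3.

## 7 Conclusion

For independently drawn labels and the training procedures considered here, a shared network with a linear head loses its advantage over fixed representations as the number of labels grows. For convex Lipschitz losses and scores of bounded second moment, this happens near $c=n$, up to a logarithm. Deep ReLU heads remain limited by the entropy of the label vector, while label-specific feature selection can avoid both limits.

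Natural next questions are the exact threshold for the 0/1 loss and analogous bounds for metrics designed for sparse labels.

## A Appendix

### A.1 Appendix Outline

Section A.2 states the published results that we use and proves two standard lemmas. Section A.3 proves the results of Section 4. Section A.4 proves those of Section 5.

### A.2 Preliminaries

#### A.2.1 Published Results

**(F1)** [Tropp, 2015, Theorem 4.1.1] For symmetric $d\times d$ matrices $M_j$ and independent uniform signs $\epsilon_j$,
$$\mathbb E\Big\|\sum_j\epsilon_jM_j\Big\|\le\sqrt{2\log(2d)}\,\Big\|\sum_jM_j^2\Big\|^{1/2}.$$

**(F2)** [Vershynin, 2018, Theorem 8.3.23] For a class of events of VC dimension at most $r$, where $r\ge1$, the expected largest deviation between frequency and probability on $m$ i.i.d. points is at most $C\sqrt{r/m}$.

**(F3)** [Warren's bound; see Goldberg and Jerrum, 1995] If $s\ge k$, then $s$ polynomials of degree at most $d$ in $k$ real variables realize at most $(8eds/k)^k$ sign patterns in $\{-,0,+\}^s$.

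**(F4)** [Milnor, 1964] The zero set in $\mathbb R^k$ of a polynomial of degree at most $d$ has at most $d(2d-1)^{k-1}$ connected components.

#### A.2.2 Two Standard Lemmas

**Lemma 2.** Let $\mathcal L(w)=\mathbb E\,\ell(y\langle w,\psi(x)\rangle)$. Run stochastic gradient descent from $w_1=0$ with step $\eta$ on $m$ fresh examples, and let $\bar w$ be the average of $w_1,\dots,w_m$. For every $w$,

$$\mathbb E\mathcal L(\bar w)\le\mathcal L(w)+\frac{\|w\|^2}{2\eta m}+\frac\eta2\,\mathbb E\|\psi(x)\|^2.$$

*Proof.* The stochastic subgradient $s_t$ satisfies $\|s_t\|\le\|\psi(x_t)\|$, and

$$2\eta\langle s_t,w_t-w\rangle=\|w_t-w\|^2-\|w_{t+1}-w\|^2+\eta^2\|s_t\|^2.$$

Sum over $t$, take expectations and use convexity. ∎

**Lemma 3.** Suppose that every realization of a random predictor $f$ produces at most $N$ patterns $(\mathbb 1[f_j(x)>0])_{j\le c}$ as $x$ varies. If $\varepsilon=\mathbb ER_{0/1}(f)\le1/2$, then $H(y)\le\log N+cH_b(\varepsilon)$. On the coordinate problem,

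$$\mathbb ER_{0/1}(f)\ge\frac12-\sqrt{\frac{\log N}{2c}}.$$

*Proof.* Fix $f$. Put $\hat y_j=1$ if $f_j(x)>0$ and $\hat y_j=-1$ otherwise, and let $\varepsilon_j=\Pr[\hat y_j\ne y_j]$. Then

$$H(y)\le H(\hat y)+\sum_jH(y_j\mid\hat y_j)\le\log N+\sum_jH_b(\varepsilon_j).$$

The average of the $\varepsilon_j$ is at most $R_{0/1}(f)$. Take expectations over $f$, and use that $H_b$ is concave and increases on $[0,1/2]$. On the coordinate problem, $H(y)=c\log2$, and Pinsker's inequality gives $\log2-H_b(\varepsilon)\ge2(1/2-\varepsilon)^2$. ∎

### A.3 General Bounds for Shared Representations

#### A.3.1 Proof of Proposition 1

Condition on $D$, and on the drawn labels if they are random.

*Case (a).* Let $\Pi$ be the orthogonal projection onto the span of $W\phi(x_1),\dots,W\phi(x_n)$. For $0<t\le1$, put $W_t=W-t(I-\Pi)W$. Then $W_t\phi(x_i)=W\phi(x_i)$ for every $i$, so $J$ is unchanged. A column $a$ of $W$ becomes a column of squared norm

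$$\|\Pi a\|^2+(1-t)^2\|(I-\Pi)a\|^2.$$

Both penalties therefore decrease strictly unless $W=\Pi W$. Local minimality gives $W=\Pi W$, and we take $z(x)=W\phi(x)$.

*Case (b).* Condition also on $\phi$. Let $Q$ project onto the span $E$ of $\phi(x_1),\dots,\phi(x_n)$. If $E$ is the whole feature space, take $f'=f$. Otherwise fix a unit vector $\xi\perp E$.

Let $O$ be an orthogonal map that fixes $E$ pointwise. Replacing $W$ by $WO$ changes no training activation, and hence no gradient of the loss. The gradient with respect to $W$ has the form $\sum_i\delta_i\phi(x_i)^\top$, which is fixed by right multiplication by $O$. By induction, starting from $W_0O$ instead of $W_0$ turns the output $(W,g)$ into $(WO,g)$. Since $W_0O$ has the law of $W_0$, these outputs have the same law.

Define
$$z(x)=W\big(Q\phi(x)+\|(I-Q)\phi(x)\|\,\xi\big).$$
These vectors lie in a subspace of dimension at most $n+1$. For each $x$, some $O$ as above maps $\phi(x)$ to the vector in parentheses. Hence $g(z(x))$ has the law of $f(x)$.

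*Case (c).* Let $\Pi$ project onto the span $E$ of the training label vectors in $\mathbb R^c$. If $E=\mathbb R^c$, take $f'=f$. Otherwise let $O$ be an orthogonal map that fixes $E$ pointwise.

Replacing $W$ by $OW$ multiplies every residual $W\phi(x_i)-y_i$ by $O$. It multiplies the gradient with respect to $W$ by $O$, and leaves the signal $W^\top(W\phi(x_i)-y_i)$ sent to the backbone unchanged. By induction and the invariance of the initialization, $Of$ has the law of $f$.

Now choose $O$ uniformly among these maps, independently of $f$. It follows that $f(x)$ has the law of
$$z(x)=\Pi f(x)+\|(I-\Pi)f(x)\|\,\xi,$$
where $\xi$ is an independent uniform unit vector in $E^\perp$. Using the same $\xi$ for all $x$ puts every $z(x)$ in a subspace of dimension at most $n+1$. ∎

#### A.3.2 Proof of Lemma 1

**Step 1: a certificate for the pool.** Put $\ell_{h,x}(t)=\mathbb E[\ell(yt)\mid h,x]$, which is convex and 1-Lipschitz. The objective defining $V(\tau)$ is finite, convex and coercive on a finite-dimensional space, so it has a minimizer $G$.

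Apply the subdifferential sum rule, with the inner product $\mathbb E_{h,x}[GG']$. It gives a function $u$ such that $u(h,x)\in\partial\ell_{h,x}(G(h,x))$ and $-u$ is a subgradient of $\tau\|\cdot\|_*$ at $G$. Thus $|u|\le1$, the matrix with entries $u(h,x)\sqrt{\pi(h)P(x)}$ has operator norm at most $\tau$, and

$$-\mathbb E_{h,x}[uG]=\tau\|G\|_*.$$

Define $\beta(h)=\mathbb E_x[\ell_{h,x}(G(h,x))-u(h,x)G(h,x)]$. Then $\mathbb E_h\beta(h)=V(\tau)$.

Let $M$ be the matrix with entries $u(h_j,x)\sqrt{P(x)/c}$. The subgradient inequality and the duality of the trace and operator norms give, for every predictor $f$,

$$R(f)\ge\frac1c\sum_j\beta(h_j)+\frac1c\sum_j\mathbb E_x[u(h_j,x)f_j(x)]\ge\frac1c\sum_j\beta(h_j)-\|M\|\,\|f\|_*.\tag{7}$$

**Step 2: the sampled certificate.** We follow Rudelson [1999]. The vectors $v_j=(u(h_j,x)\sqrt{P(x)})_x$ are i.i.d., with $\|v_j\|\le1$ and $\|\mathbb Ev_jv_j^\top\|\le\tau^2$. Put

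$$s^2=\mathbb E\|M\|^2=\mathbb E\Big\|\frac1c\sum_jv_jv_j^\top\Big\|.$$

Symmetrize, and apply (F1) conditionally on the $v_j$ inside their span, which has dimension at most $c$. Since $(v_jv_j^\top)^2\preceq v_jv_j^\top$,

$$s^2\le\tau^2+\frac2c\,\mathbb E\Big\|\sum_j\epsilon_jv_jv_j^\top\Big\|\le\tau^2+\sqrt{\frac{8\log(2c)}c}\;s.$$

Hence $s\le\tau+\sqrt{8\log(2c)/c}$.

**Step 3.** Take expectations in (7). The Cauchy–Schwarz inequality bounds the last term by $s(\mathbb E\|f\|_*^2)^{1/2}$, whatever the dependence between $f$ and $M$. ∎

#### A.3.3 Proof of Theorem 1 and Remark 1

Let $G$ be the minimizer for $\tau=m^{-1/2}$. Its singular value decomposition is

$$G(h,x)=\sum_ks_ka_k(h)b_k(x),$$

with $(a_k)$ orthonormal in $L^2(\pi)$ and $(b_k)$ orthonormal in $L^2(P)$. Put $\psi(x)=(\sqrt{s_k}\,b_k(x))_k$ and $w_h=(\sqrt{s_k}\,a_k(h))_k$. Then

$$G(h,x)=\langle w_h,\psi(x)\rangle,\qquad\mathbb E_h\|w_h\|^2=\mathbb E_x\|\psi(x)\|^2=\|G\|_*.$$

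The map $\psi$ depends on neither the drawn labels nor the data. Apply Lemma 2 with $\eta=m^{-1/2}$ and comparator $w_h$, and average over $h$:

$$K_m\le\mathbb E\,\ell(yG(h,x))+\frac{\|G\|_*}{\sqrt m}=V(m^{-1/2}).$$

By (2), the predictor $f'$ of Proposition 1 satisfies $\mathbb E\|f'\|_*^2\le(n+2)B^2$. Lemma 1 applied to $f'$ proves the first statement. Lemma 1 and (3) prove the second. ∎

For the concatenation in Remark 1, let $\psi=(f_1,\dots,f_c)$ with $|f_j|\le B$. Lemma 2 with comparator $e_j$ and $\eta=1/(B\sqrt{cm})$ gives additional risk at most $B\sqrt{c/m}$ from $m$ further examples.

For the optimality of Lemma 1, use the hinge loss and a uniform pool of $d\ge\tau^{-2}$ coordinates of a uniform sign vector. The weighted label matrix has operator norm $d^{-1/2}\le\tau$. Since $\ell(t)\ge1-t$, this gives $V(\tau)=1$. For $0\le t\le1$, the predictor $f_j=ty_j$ has risk $1-t$ and trace norm at most $t\sqrt c$. As $\tau$ can be arbitrarily small, the sampling term cannot be replaced by anything below $c^{-1/2}$.

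#### A.3.4 Proof of Theorem 2

The first claim is trivial if $c<r^3$. Otherwise let $m=\lceil\sqrt{c/r}\,\rceil$, so that $m\ge r$.

**Step 1: an auxiliary sample.** Draw $T=(t_1,\dots,t_m)\sim P^m$ independently of the labels. For $b\in\{-1,+1\}^m$, put

$$\hat e(\psi,T,b)=\min_w\frac1m\sum_{i=1}^m\mathbb 1[b_i\langle w,\psi(t_i)\rangle\le0].$$

Let $F(\psi,T,h)$ be its expectation when the $b_i$ are drawn independently according to $h$ at the points $t_i$. For fixed $\psi$, the events $\{y\langle w,\psi(x)\rangle\le0\}$ have VC dimension at most $r$. By (F2), for every $\psi$ and $h$,

$$\big|e(\psi,h)-\mathbb E_TF(\psi,T,h)\big|\le C\sqrt{r/m}.\tag{8}$$

**Step 2: counting representations on $T$.** We use the count of order types, as in Alon [1986]. Write $z_i=\psi(t_i)$. Let the *type* of $\psi$ on $T$ be the list of signs of all $r\times r$ determinants formed from $z_1,\dots,z_m,e_1,\dots,e_r$.

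The type determines $\hat e(\psi,T,b)$ for every $b$. To see this, note that some $w$ is correct on an index set $I$ exactly when the vectors $b_iz_i$, $i\in I$, have no nontrivial nonnegative linear dependence. This is Gordan's alternative. If such a dependence exists, there is one supported on a minimal linearly dependent set.

Every independent set of the $z_i$ extends to a basis by adding standard basis vectors. The type therefore determines the minimal dependent sets. By Cramer's rule, it also determines the signs of their dependences, up to a common sign. It thus determines the sets $I$ on which some $w$ is correct, and hence $\hat e$.

There are at most $(2m)^r$ determinants, each of degree at most $r$ in $rm$ variables. By (F3), the number $N$ of types satisfies

$$\log N\le Cr^2m\log(2m).$$

**Step 3: a union bound.** For fixed $T$, at most $N$ functions $h\mapsto F(\psi,T,h)$ arise as $\psi$ varies, and all take values in $[0,1]$. Hoeffding's maximal inequality gives

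$$\mathbb E_{h_1,\dots,h_c}\sup_\psi\Big|\frac1c\sum_jF(\psi,T,h_j)-\mathbb E_hF(\psi,T,h)\Big|\le\sqrt{\frac{\log(2N)}{2c}}.$$

Use (8) and move the supremum inside $\mathbb E_T$. The quantity in the theorem is at most

$$C\sqrt{\frac rm}+C\sqrt{\frac{r^2m\log(2m)}c}.$$

Our choice of $m$ gives the first claim.

For the second, Proposition 1 gives $f'_j(x)=\langle w_j,\psi(x)\rangle$ for some random $\psi:\mathcal X\to\mathbb R^{n+2}$. Then $R_{0/1}(f')\ge\frac1c\sum_je(\psi,h_j)$, and the first claim applies with $r=n+2$. ∎

#### A.3.5 Proof of Theorem 3 and Remark 3

Replace $f$ by $f'$ from Proposition 1, and parametrize the subspace containing the vectors $z(x)$ by $\mathbb R^r$, with $r=n+1$. We count layer by layer as in Bartlett et al. [1998], but vary the input instead of the weights.

Any $U$ affine functions on $\mathbb R^r$ have at most $\sum_{i\le r}\binom Ui\le(eU/r)^r$ patterns of strict positivity. Once the patterns of the earlier layers are fixed, the preactivations of the next layer are affine on $\mathbb R^r$. The output layer therefore has at most $(eU/r)^{rL}$ patterns. Lemma 3 gives both statements. ∎

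For Remark 3, one gradient step from zero on the squared loss gives a positive multiple of $f(x)=\sum_iy_i\langle x_i,x\rangle$. On the coordinate problem, $y_jf_j(x)=n+S$, where $S$ is a sum of $n(c-1)$ independent uniform signs. The risk is $\frac12(1-\Pr[|S|<n])$. By the standard estimate for central binomial probabilities, this is $\frac12-\Omega(\sqrt{n/c})$ for $2\le n\le c$.

### A.4 Bounds for Typical LSRL Methods

#### A.4.1 Proof of Theorem 4

Let $Q$ project onto the span of the training inputs, and embed this span isometrically in $\mathbb R^n$. Put $z(x)=(Qx,\|(I-Q)x\|)\in\mathbb R^{n+1}$ and $p'_{jk}=(p_{jk},0)$. Then $f_j(x)=g_j(z(x))$, where

$$g_j(z)=b_j+\sum_kw_{jk}\|z-p'_{jk}\|.$$

Merge equal prototypes within each label.

Choose one witness point for each pattern $(\mathbb 1[g_j(z)>0])_j$. Choose $\delta>0$ smaller than every positive value of a $g_j$ at a witness, and different from every $b_j$. Each pattern is then a strict sign pattern of $(g_j-\delta)_j$ on a nonempty open set. Define

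$$\Phi(z)=\prod_{j=1}^c\ \prod_{s}\Big(b_j-\delta+\sum_ks_kw_{jk}\|z-p'_{jk}\|\Big),$$

where $s$ runs over all sign vectors indexed by the prototypes of label $j$. Each inner product over $s$ is even in every distance. Hence $\Phi$ is a polynomial in $z$, of degree at most $d=c2^K$.

No factor vanishes identically, since each is either a nonzero constant or nondifferentiable at some prototype. All factors are real analytic on the complement of the prototypes, which is connected because $n+1\ge2$. So $\Phi$ is not the zero polynomial.

Every nonempty open set therefore meets $\{\Phi\ne0\}$. The signs of the functions $g_j-\delta$ are constant on each component of this set, because they are factors of $\Phi$. The number $N$ of patterns is thus at most the number of components.

The set $\{\Phi\ne0\}$ is homeomorphic to $\{(z,t):t\Phi(z)=1\}\subset\mathbb R^{n+2}$. By (F4),

$$N\le(2d+1)^{n+2}\le(2^{K+2}c)^{n+2}.$$

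Lemma 3 completes the proof. ∎

#### A.4.2 Proof of Proposition 2

Let $\mathcal E$ be the event that no two columns of the $n\times c$ matrix of training inputs are equal or opposite. Its complement has probability at most $\binom c2 2^{1-n}\le c^22^{-n}$.

Fix $j$ and put $\mu=\frac1n\sum_ix_{ij}x_i$. On $\mathcal E$, we have $\mu_j=1$ and $|\mu_k|<1$ for $k\ne j$. Consequently,

$$\|w\|_1\le1\ \text{ and }\ \langle w,\mu\rangle=1\quad\Longrightarrow\quad w=e_j.\tag{9}$$

The vector $e_j$ has zero empirical loss. Every minimizer therefore satisfies $\langle w,x_i\rangle=x_{ij}$ for all $i$, so $\langle w,\mu\rangle=1$. Now apply (9). ∎

#### A.4.3 Proof of Theorem 5

*Part 1.* Take $\phi(x)=x$. The gates are constants once training ends, so (5) has a ReLU head with three layers, of at most $q$, $cq$ and $c$ units. Apply Theorem 3 with $U=\max\{cq,n+1\}$.

*Part 2.* Fix $j$, and let $(a,\gamma)$ be a local minimizer. Then $|a_k|=|\gamma_k|$ for every $k$, since otherwise a small rescaling would preserve $a_k\gamma_k$ and reduce the penalty. The penalty therefore equals $\lambda\|w\|_1$, where $w=a\odot\gamma$.

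Every $w'$ near $w$ has such a balanced factorization near $(a,\gamma)$. So $w$ is a local, and hence global, minimizer of the convex function

$$\frac1n\sum_i\max\{0,1-x_{ij}\langle w,x_i\rangle\}+\lambda\|w\|_1.$$

The value at $e_j$ is $\lambda$, so $\|w\|_1\le1$. With $\mu$ as in A.4.2, the value at $w$ is then

$$1-\langle w,\mu\rangle+\lambda\|w\|_1\ge1-(1-\lambda)\|w\|_1\ge\lambda.$$

Both inequalities must be equalities, which gives $\langle w,\mu\rangle=\|w\|_1=1$. On $\mathcal E$, (9) gives $w=e_j$. ∎

#### A.4.4 Proof of Proposition 3

*Part 1.* The parities are orthonormal, so the weighted label matrix has operator norm $c^{-1/2}$. Since $\ell(t)\ge1-t$, every predictor satisfies $R(f)\ge1-\|f\|_*/\sqrt c$. Apply this to $f'$ from Proposition 1 and use (2).

*Part 2.* The parity on $S$ is a function of $t=\sum_{i\in S}x_i$ that alternates between $-1$ and $1$ at points spaced 2 apart. Its piecewise linear interpolant is a constant $\pm1$ plus $|S|$ terms $\beta_l\sigma(t-t_l)$, with $|\beta_l|\le2$ and $|t_l|\le k$.

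On the input $(x,\sqrt k)$, each such unit has a weight vector of norm at most $\sqrt{2k}$. The constant needs one more unit, of weight norm $k^{-1/2}$. The parity is therefore computed exactly by at most $k+1$ units with

$$\sum_l|a_l|\,\|v_l\|\le2k\sqrt{2k}+1\le M,\qquad M=4k^{3/2}.$$

After each unit is rescaled so that $|a_l|=\|v_l\|$, the objective is at most $\lambda M$. A global minimizer thus has empirical loss at most $\lambda M$ and satisfies $\sum_l|a_l|\|v_l\|\le M$.

The inputs have norm $\sqrt{2k}$. By the contraction inequality, the networks satisfying this constraint have Rademacher complexity at most $2M\sqrt{2k/n}$. Symmetrization and contraction for the hinge loss bound the expected risk of each label by

$$\lambda M+4M\sqrt{\frac{2k}n}\le\frac{(4+16\sqrt2)k^2}{\sqrt n}\le\frac{27k^2}{\sqrt n}.$$

Averaging over the labels completes the proof. ∎
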